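# Simultaneous Input-to-State Stabilization of Uniformly Stabilizable and Detectable ODE-Heat Systems With Unknown Analytic Coefficients via One Memoryless Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a boundary controller must know in order to stabilize the coupled ODE-parabolic PDE system with analytic time-varying coefficients of Bi, Zheng, Zhu, and Zhang. Given common constants of analyticity, stabilizability, and detectability, we prove that a single periodic law $U(t)=\Gamma(t)X(t)$, where $X$ is the ODE state, makes every plant with these constants input-to-state stable (ISS). The law uses neither the coefficients nor the PDE state, and it has no memory. The detectability condition is necessary for every controller that measures only $X$. We also prove that, on a compact analytic family with controllable ODE part, one gain assigns the transition operators of all plants in any time and to any accuracy, subject only to compactness, continuity, and a scaling symmetry. The results are existence theorems and give no bound on the gain.

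## 1 Introduction

### 1.1 Literature Review and Research Motivation

Backstepping for an ODE actuated through a heat equation goes back to [2,3]. Bi, Zheng, Zhu, and Zhang [1] treated time-varying coefficients whose $i$-th derivatives are bounded by $\alpha^{i+1}i!$, and obtained ISS with the composite law
$$U(t)=\Gamma(1,t)X(t)+\int_0^1k(1,y,t)u(y,t)\,dy .$$
This law requires the whole profile $u(\cdot,t)$, the coefficients, and all their derivatives.

In [1], the factorial bounds serve to make two series converge. They also define a compact, shift-invariant set of plants. This suggests a question: *could a controller be built from the bounds alone, without the coefficients and without the integral term?*

An unmeasured PDE state is usually handled by an observer [4], and unknown coefficients by adaptation [5]. Stabilization by a time-varying output gain without memory is Brockett's problem [6]. It has been studied for known time-invariant plants of finite dimension [7,8] or with delay [9]. Sample-and-hold devices allow monodromy assignment [10], nullification [11], and stabilization in infinite dimensions [12]. Delayed measurements allow prescribed-time stabilization [13]. Holds and delays, however, store past outputs.

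Periodic compensators can stabilize finitely many plants simultaneously [14], or compact sets of finite-dimensional minimum-phase plants [15]. Universal stabilizers are available through nonlinear adaptation [16]. We know of no result in which one memoryless linear gain stabilizes an infinite-dimensional family of unstable, non-collocated, time-varying PDE plants.

### 1.2 Challenges and Contributions

The first challenge is that the closed loop depends nonlinearly on the gain. We exploit the fact that the impulse response across the rod vanishes to infinite order at zero lag. A short burst of gain therefore acts linearly. The same fact, played against analyticity, shows that after a fixed probing gain such bursts generate every term of the closed-loop Volterra series.

The second challenge is that a linear law cannot run an identifier. The Volterra series, however, contains products of values of the impulse response. We show that these products yield all continuous functions of that response as multipliers, so that designs for different plants can be glued together.

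The contributions are as follows.

1. For a compact analytic family with controllable ODE part, we determine the closure of the simultaneously attainable transition operators (Theorem 3.6).
2. Under common analyticity, stabilizability, and detectability constants, one trigonometric polynomial $\Gamma$ makes all plants ISS (Theorem 4.3). The detectability condition is necessary (Proposition 4.5).
3. One smooth, possibly unbounded, gain drives every such disturbance-free plant to zero, whatever its constants are (Corollary 4.4).

Compared with [1], the coefficients and the control direction are unknown, $u$ is not measured, and the Robin constant need not be large. In exchange, we add the necessary detectability condition and obtain no explicit constants.

Polynomial approximation in an unknown parameter is a standard idea of ensemble control [17]. Our gluing step is a simple case of the Bishop–Machado localization principle [18]. Density of propagators under rank-one control is studied in [19] for a single quantum system.

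### 1.3 Organization and Notation

Section 2 states the problem, Section 3 constructs the gain, and Section 4 proves ISS. Section 5 gives examples and Section 6 concludes. Two lemmas on the open loop are proved in the Appendix.

*Notation.* Let $\mathcal H=\mathbb R^N\times L^2(0,1)$, with its Hilbert norm, and let $\mathscr K$ be the space of compact operators on $\mathcal H$. For $z\in\mathcal H$ and $v\in\mathcal H^*$, $z\otimes v$ is the operator $z'\mapsto v(z')z$. A superscript $a\in\{1,\dots,N\}$ selects a component. The transition matrix of $A$ is $\Phi_A$. The letter $\kappa$ denotes constants that may change from line to line.

## 2 Problem Statement

Fix $N\ge1$ and any $l>0$. The system of [1] is
$$
\begin{aligned}
\dot X&=A(t)X+B(t)u(0,t)+D(t),\\
u_t&=u_{xx}+c(t)u+f(x,t),\qquad 0<x<1,\\
u_x(0,t)&=lu(0,t)+C(t)X+d_0(t),\\
u(1,t)&=U(t)+d_1(t).
\end{aligned}\tag{1}
$$
Write $z=(X,u)$, and let $\|\mathbf d\|_{(s,t)}$ be the essential supremum of $|D|+\|f\|_{L^2}+|d_0|+|d_1|$ on $(s,t)$. We seek a law
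$$U(t)=\Gamma(t)X(t),\qquad \Gamma(t)\in\mathbb R^{1\times N}.\tag{2}$$

Let $\lambda_j$ and $e_j$ be the eigenvalues and orthonormal eigenfunctions of $-\partial_x^2$ with $e'(0)=le(0)$ and $e(1)=0$. Put $p_j=e_j(0)$ and $q_j=-e_j'(1)$. Then $\sqrt{\lambda_j}\in((j-\frac12)\pi,j\pi)$, $p_j\neq0$, $p_j^2\to2$, and $q_j=O(j)$.

A *plant* is a quadruple $\sigma=(A,B,C,c)$ of functions on $[0,\infty)$. Plants carry the topology of locally uniform convergence. For positive constants $\alpha,M_0,\omega_0,T_0,\delta$, consider the following assumptions.

- **(H1)** For every $i\geq 0$, the $i$-th derivatives of $A,B,C,c$ are bounded by $\alpha^{i+1}i!$.
- **(H2)** There is a measurable $K$ with $|K|\le\alpha$ and $\|\Phi_{A+BK}(t,s)\|\le M_0e^{-\omega_0(t-s)}$ for $t\ge s\ge0$.
- **(H3)** For every $t\ge0$,
$$\max_{[t,t+T_0]}|B|\ge\delta\qquad\text{or}\qquad\int_t^{t+T_0}c\le(\lambda_1-\omega_0)T_0 .$$

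The standing assumptions of [1] imply (H1) and (H2). The gain $K$ may depend on the plant and is not given to the controller. Condition (H3) says that the rod must cool by itself whenever the ODE barely feels it.

Put $\varrho(t)=\exp\int_0^tc$ and $\hat A=A-cI_N$. Dividing all signals by $\varrho$ replaces $(A,B,C,c)$ by the *normalized* plant $(\hat A,B,C,0)$ and leaves (2) unchanged. Define
$$g_0(\tau)=\sum_jp_j^2e^{-\lambda_j\tau},\qquad g_1(\tau)=\sum_jp_jq_je^{-\lambda_j\tau},\qquad\tau>0 .$$
Then $g_0(\tau)\sim(\pi\tau)^{-1/2}$ as $\tau\to0$. The function $g_1$ is the impulse response of the rod from $u(1,\cdot)$ to $u(0,\cdot)$. It is bounded, and its Laplace transform is $1/\chi$, where
$$\chi(\nu)=\cosh\sqrt\nu+l\,\frac{\sinh\sqrt\nu}{\sqrt\nu}=(1+l)\prod_j\Big(1+\frac{\nu}{\lambda_j}\Big).\tag{3}$$

Solutions are understood in the mild sense. For a normalized plant, with $u_j=\langle u,e_j\rangle$ and $f_j=\langle f,e_j\rangle$, this means
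$$u_j(t)=e^{-\lambda_j(t-s)}u_j(s)+\int_s^te^{-\lambda_j(t-r)}\big[q_j(U+d_1)-p_j(CX+d_0)+f_j\big]dr,\tag{4}$$
$$
\begin{aligned}
u(0,t)={}&\sum_jp_je^{-\lambda_j(t-s)}u_j(s)+\int_s^t\sum_jp_je^{-\lambda_j(t-r)}f_j\,dr\\
&+\int_s^t\big[g_1(t-r)(U+d_1)-g_0(t-r)(CX+d_0)\big]dr .
\end{aligned}\tag{5}
$$
The first sum in (5) is bounded by $\kappa(t-s)^{-1/4}\|u(s)\|$. Inserting (2) and (5) in the ODE gives a linear Volterra equation for $X$ with bounded kernel. Hence the closed loop has a unique solution. Since $\sum_j q_j^2/\lambda_j^2<\infty$, Gronwall's inequality and (4) give, under (H1) and in the original variables,
$$\|z(t)\|\le\kappa\big(\|z(s)\|+\|\mathbf d\|_{(s,t)}\big),\qquad 0\le t-s\le T,\tag{6}$$
where $\kappa$ depends only on $l,\alpha,T$, and $\sup|\Gamma|$.

## 3 Controller Design

In this section, $T>0$ is arbitrary and $\Sigma$ is a compact set of plants satisfying (H1) with a common $\alpha$. All trajectories are normalized and disturbance-free.

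### 3.1 Responses of the Open-Loop System

For an input supported in a compact subset of $(0,T)$, write
$$X(t)=\psi(t)z(0)+\int_0^tg(t,s)U(s)\,ds,\qquad z(T)=Sz(0)+\int_0^T\varphi(s)U(s)\,ds .\tag{7}$$
Here $g(t,s)=0$ for $t\le s$, and for $t>s$,
$$\partial_tg=\hat Ag+By,\qquad y(t,s)=g_1(t-s)-\int_s^tg_0(t-r)C(r)g(r,s)\,dr.\tag{8}$$
The ODE component of $\varphi(s)$ is $g(T,s)$, and its $j$-th PDE mode is
$$q_je^{-\lambda_j(T-s)}-p_j\int_s^Te^{-\lambda_j(T-r)}C(r)g(r,s)\,dr.\tag{9}$$

We regard these objects as functions of the plant:
$$\varphi(s)\in C(\Sigma;\mathcal H),\qquad\psi^a(t)\in C(\Sigma;\mathcal H^*),\qquad g^a(t,s)\in C(\Sigma).$$
Products are taken pointwise on $\Sigma$. Let $\mathcal E=C(\Sigma;\mathscr K)$ and $G(h)=\int_0^hg_1$.

**Lemma 3.1.**

(i) *$S\in\mathcal E$. With values in the above spaces, $\varphi$ and $\psi$ are real analytic on $(0,T)$, and $g$ is real analytic on $\{0<s<t<T\}$. Moreover, $\psi$ is continuous on $[0,T]$ and $g$ is continuous on $[0,T]^2$.*

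(ii) *$G(h)>0$ for $h>0$, $G$ is nondecreasing, and $G(h)=O(h^n)$ for every $n$. Uniformly on $\Sigma$,*
$$|g(t,s)|\le\kappa G(t-s),\qquad g(t,t-h)=G(h)\big(B(t)+o(h)\big)\quad(h\downarrow0).\tag{10}$$

Let $R(t)=\operatorname{span}\{\Phi_{\hat A}(t,r)B(r):0<r<t\}$, which is also the reachable subspace of $(A,B)$. Call two plants *equivalent* if they have the same $g$.

**Lemma 3.2.**

(i) *For each plant, the vectors $\varphi(s)$ span a dense subspace of $R(T)\times L^2(0,1)$. If $B\not\equiv0$, the functionals $\psi^a(s)$ span a dense subspace of $\mathcal H^*$.*

(ii) *Equivalent plants have the same $B$, $R(\cdot)$, and $\varphi$. For $0<t\le T$, their matrices $\hat A(t)$ agree on $R(t)$, and so do their rows $C(t)$.*

Both lemmas are proved in the Appendix.

### 3.2 The Choice of a Probing Gain

Let $M^\Gamma\in\mathcal E$ be the normalized closed-loop map $z(0)\mapsto z(T)$. The transition operator of (1)–(2) is then $\varrho(T)M^\Gamma$.

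A *chain* is either the function $w=\varphi$ on $(0,T)$, or a function
$$w(t)=\varphi(t_0)\,g^{a_1}(t_0,t_1)\cdots g^{a_n}(t_{n-1},t),\qquad T>t_0>\dots>t_{n-1}>t>0 .$$
We denote its domain by $(0,t_w)$. If $w$ is a chain defined at $t$, then $w(t)g^a(t,\cdot)$ is a chain on $(0,t)$. Let $\mathcal W\subset\mathcal E$ be the closed linear span of all elements $w(t)\otimes\psi^a(t)$.

We will use two elementary facts about analytic maps on connected domains. First, an analytic function that is $O(|t-s|^n)$ for every $n$, along a sequence $t\to s$ with $t\neq s$ and $s$ in its domain, vanishes identically. Second, an analytic map into $\mathcal E$ takes all its values in $\mathcal W$ if its Taylor coefficients at one point lie in $\mathcal W$.

**Theorem 3.3.** *The closure in $\mathcal E$ of $\{M^\Gamma:\Gamma\in C_c^\infty((0,T);\mathbb R^{1\times N})\}$ is the affine space $S+\mathcal W$.*

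*Proof.* Denote the closure by $\mathcal M$.

**Step 1: Measures as gains.** Let $\Gamma$ be a finite row-valued measure with compact support in $(0,T)$. Following (7), define its operator-valued response $X$ and its transition map by
$$X(t)=\psi(t)+\int g(t,s)\,\Gamma(ds)\,X(s),\qquad M^\Gamma=S+\int\varphi(s)\,\Gamma(ds)\,X(s).$$
Iteration gives
$$M^\Gamma=S+\sum_{n\ge0}\int\varphi(t_0)\,\Gamma(dt_0)\,g(t_0,t_1)\,\Gamma(dt_1)\cdots g(t_{n-1},t_n)\,\Gamma(dt_n)\,\psi(t_n).$$
The integrands are continuous and vanish unless $t_0>\dots>t_n$. The $n$-th term is therefore bounded by $(\kappa|\Gamma|)^{n+1}/(n+1)!$, where $|\Gamma|$ is the total variation.

It follows that $M^\Gamma\in S+\mathcal W$, so $\mathcal M\subset S+\mathcal W$. Mollifying $\Gamma$ and passing to the limit term by term also shows that $M^\Gamma\in\mathcal M$.

**Step 2: The probing gain and a burst.** For $m,k\ge1$, put
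$$\tau_m=\tfrac T3(1+2^{-m}),\qquad s_{m,k}=\tau_{m+1}+2^{-k}(\tau_m-\tau_{m+1}).$$
Let $a_k$ run periodically through $1,\dots,N$, and let $\mathbf e_a$ be the $a$-th unit row. Define
$$P=\sum_{m,k\geq1}2^{-m-k}\,\mathbf e_{a_k}\,\delta_{s_{m,k}} .$$
Let $X_m$ be the response to the restriction of $P$ to $(0,\tau_m)$. It is analytic on $(s_{m,1},T)$, an interval containing $\tau_m$. Also, $X_1$ is the response to $P$, and $X_m\to\psi$ uniformly.

Let $t_*=3T/4$, and let $\rho_\varepsilon$ be a standard mollifier supported in $[-\varepsilon,\varepsilon]$. Given rows $r_0,\dots,r_d$, put
$$Q_\varepsilon(t)=\sum_{k=0}^d(-1)^kr_k\,\rho_\varepsilon^{(k)}(t-t_*),\qquad\text{so that}\quad\|Q_\varepsilon\|_{L^1}=O(\varepsilon^{-d}).$$
For $|t-t_*|\le\varepsilon$, the response to $P+Q_\varepsilon$ satisfies
$$X(t)=X_1(t)+\int_{t_*-\varepsilon}^tg(t,s)Q_\varepsilon(s)X(s)\,ds.$$
By (10), this integral operator has norm $O(\varepsilon^{-d}G(2\varepsilon))$, which tends to zero. Thus $X-X_1$ obeys the same bound, and
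$$M^{P+Q_\varepsilon}=M^P+\int\varphi\,Q_\varepsilon X_1\,dt+O\big(\varepsilon^{-2d}G(2\varepsilon)\big)\longrightarrow M^P+\sum_{k=0}^d(\varphi\,r_kX_1)^{(k)}(t_*).\tag{11}$$

Hence $\mathcal M\supset M^P+\mathcal W'$, where $\mathcal W'$ is the closed span of all derivatives of the functions $\varphi\otimes X_1^a$ at $t_*$. Since $M^P\in S+\mathcal W$, it remains to prove $\mathcal W\subset\mathcal W'$. By the Hahn–Banach theorem, it suffices to take $\Xi\in\mathcal E^*$ vanishing on $\mathcal W'$ and show that it vanishes on $\mathcal W$.

**Step 3: Removing the impulses one at a time.** Call a chain $w$ *$m$-null* if $t_w>\tau_m$ and $\Xi(w(t)\otimes X_m^a(t))=0$ for all $a$ and all $t\in(\tau_m,t_w)$. By analyticity, $\varphi$ is $1$-null.

*Claim.* If $w$ is $m$-null, then $w$ is $(m+1)$-null, and so is $w(t)g^a(t,\cdot)$ for every $a$ and every $t\in(\tau_m,t_w)$.

Write $s_k=s_{m,k}$, and let $Y_k$ be the response to the restriction of $P$ to $(0,s_k]$. Then $Y_1=X_m$, $Y_k$ is analytic on $(s_k,T)$, and
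$$Y_k^a(t)=Y_{k+1}^a(t)+2^{-m-k}g^a(t,s_k)\,Y_{k+1}^{a_k}(s_k).\tag{12}$$

Suppose that $\Xi(w\otimes Y_k^a)=0$ on $(s_k,t_w)$. This holds for $k=1$ by analytic continuation. The function $\Xi(w\otimes Y_{k+1}^a)$ is analytic across $s_k$. By (10) and (12), it vanishes to infinite order as $t\downarrow s_k$. It is therefore zero on $(s_{k+1},t_w)$, and (12) gives
$$\Xi\big(w(t)g^a(t,s_k)\otimes Y_{k+1}^{a_k}(s_k)\big)=0,\qquad s_k<t<t_w.\tag{13}$$
By induction, both conclusions hold for all $k$. Since $Y_k\to X_{m+1}$ uniformly, $w$ is $(m+1)$-null.

Next, $Y_{k+1}(s_k)-X_{m+1}(s_k)$ is produced by impulses located in $(\tau_{m+1},s_k)$. It is thus $O(G(s_k-\tau_{m+1}))$. Fix $t\in(\tau_m,t_w)$ and indices $a,a'$. The function
$$s\longmapsto\Xi\big(w(t)g^a(t,s)\otimes X_{m+1}^{a'}(s)\big)$$
is analytic on $(s_{m+1,1},t)$, which contains $\tau_{m+1}$. By (13), it vanishes to infinite order at $\tau_{m+1}$ along those $s_k$ for which $a_k=a'$. Hence it is zero, which proves the claim.

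**Step 4: Conclusion.** By the claim, every chain with $t_w>\tau_1$ is $m$-null for all large $m$. Letting $m\to\infty$ gives $\Xi(w(t)\otimes\psi^a(t))=0$ whenever $\tau_1<t<t_w$. This expression is jointly analytic in $(t_0,\dots,t_{n-1},t)$ on the connected set $T>t_0>\dots>t>0$. It therefore vanishes everywhere, and $\Xi$ annihilates $\mathcal W$. ∎

### 3.3 Separation of the Plants

Consecutive factors in a chain share a time variable. The next result removes this constraint. Put $b(t)=|B(t)|^2\in C(\Sigma)$.

**Proposition 3.4.** *If $\vartheta\in C(\Sigma)$ is constant on each equivalence class, then*
$$\vartheta\,b(t)\,\varphi(t)\otimes\psi^a(s)\in\mathcal W\qquad\text{for all }a\text{ and all }s,t\in(0,T).$$

*Proof.* For an open interval $J\subset(0,T)$, let $\mathcal V(J)$ be the linear space of analytic maps $v:J\to C(\Sigma;\mathcal H^*)$ such that $w(t)\otimes v(t)\in\mathcal W$ for every $t\in J$ and every chain $w$ defined at $t$. By definition, $\psi^a\in\mathcal V((0,T))$.

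**Step 1: Differentiation.** Let $v\in\mathcal V(J)$. Since $w(t)g^a(t,\cdot)$ is a chain, (10) gives
$$\mathcal W\ni\frac{w(t)g^a(t,t-h)\otimes v(t-h)}{G(h)}=B^a(t)\,w(t)\otimes\big(v(t)-hv'(t)\big)+o(h).$$
Let $h\to0$. Then subtract the limit, divide by $h$, and let $h\to0$ again. This shows that $\mathcal V(J)$ is invariant under $v\mapsto B^av$ and $v\mapsto B^av'$. It is therefore invariant under $v\mapsto bv$, under $v\mapsto bv'$, and under
$$v\mapsto b'v=2\sum_a\big[B^a(B^av)'-B^a(B^av')\big].$$
The identity $b^{k+1}v^{(k+1)}=b\,(b^kv^{(k)})'-kb'\,b^kv^{(k)}$ now shows that $b^mv^{(k)}\in\mathcal V(J)$ for all $m\ge k$.

On $[0,\alpha^2]$, the function $x\mapsto x$ is a uniform limit of polynomials divisible by $x^k$. Since $\mathcal W$ is closed, $bv^{(k)}\in\mathcal V(J)$ for every $k$.

**Step 2: Translation.** For $t\in J$, all Taylor coefficients of $s\mapsto b(t)w(t)\otimes v(s)$ at $s=t$ lie in $\mathcal W$. Hence $b(t)w(t)\otimes v(s)\in\mathcal W$ for all $s\in J$. Analytic continuation in $t$ and in the times of the chain removes the restriction $t\in J$. Thus every value $v(s)$ belongs to the closed subspace
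$$V=\{\zeta\in C(\Sigma;\mathcal H^*):\ b(\cdot)\zeta\in\mathcal V((0,T))\}.$$
In particular, $\psi^a(s)\in V$.

**Step 3: Multiplication.** Let $\zeta\in V$ and $s\in(0,T)$. Then $g^a(\cdot,s)b(s)\zeta\in\mathcal V((s,T))$, because $w(t)g^a(t,\cdot)$ is a chain defined at $s$. By Step 2, $b(s)g^a(t,s)\zeta\in V$ for all $t>s$. So $V$ is a module over the closed unital subalgebra of $C(\Sigma)$ generated by the functions $b(s)g^a(t,s)$.

Suppose that these functions agree at two plants. By (10), the plants have the same $|B|^2B$, hence the same $B$. Either the zeros of $B$ are isolated, or $B\equiv0$ and $g\equiv0$. In both cases the plants have the same $g$. By the Stone–Weierstrass theorem, the algebra contains $\vartheta$. Therefore $\vartheta\psi^a(s)\in V$, and the choice $w=\varphi$ gives the assertion. ∎

For a bounded linear map $\Lambda:C([0,T];\mathbb R^N)\to\mathcal H$, write $\Lambda\psi_\sigma$ for the operator $z\mapsto\Lambda(\psi_\sigma(\cdot)z)$.

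**Proposition 3.5.** *Let $L\in\mathcal E$, and let $\varepsilon\in C(\Sigma)$ be positive. Suppose that each equivalence class $\mathcal C$ admits a bounded linear map $\Lambda:C([0,T];\mathbb R^N)\to R(T)\times L^2(0,1)$, with $\Lambda=0$ if $B\equiv0$, such that*
$$\|S_\sigma-\Lambda\psi_\sigma-L_\sigma\|<\varepsilon(\sigma)\qquad\text{for all }\sigma\in\mathcal C.$$
*Then one gain $\Gamma\in C_c^\infty(0,T)$ satisfies $\|M_\sigma^\Gamma-L_\sigma\|<\varepsilon(\sigma)$ for all $\sigma\in\Sigma$.*

*Proof.* Fix a class $\mathcal C$ with $B\not\equiv0$. It is compact. Piecewise linear interpolation of $\psi$ approximates $\Lambda\psi_\sigma$, uniformly in $\sigma$, by finite sums $\sum z_{k,a}\otimes\psi^a_\sigma(s_k)$ with $s_k\in(0,T)$ and $z_{k,a}\in R(T)\times L^2(0,1)$.

By Lemma 3.2, the vectors $b(t)\varphi(t)$ are the same for all $\sigma\in\mathcal C$ and span a dense subspace of $R(T)\times L^2(0,1)$. Hence some finite linear combination $W_{\mathcal C}$ of elements $b(t)\varphi(t)\otimes\psi^a(s)$ satisfies
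$$\|S_\sigma+W_{\mathcal C}(\sigma)-L_\sigma\|<\varepsilon(\sigma)\tag{14}$$
on $\mathcal C$. If $B\equiv0$, take $W_{\mathcal C}=0$.

The map $\pi:\sigma\mapsto g_\sigma\in C([0,T]^2;\mathbb R^N)$ is continuous. The subset of $\Sigma$ on which (14) fails is compact, and its image misses the point $\pi(\mathcal C)$. The complements of these images form an open cover of $\pi(\Sigma)$. Choose a finite partition of unity $(\vartheta_i)$ subordinate to it, and set
$$W=\sum_i(\vartheta_i\circ\pi)\,W_{\mathcal C_i}.$$
By Proposition 3.4, $W\in\mathcal W$. By convexity of the norm, $W$ satisfies (14) on all of $\Sigma$. Theorem 3.3 completes the proof. ∎

**Theorem 3.6.** *Let $\Sigma$ be a compact set of plants satisfying (H1) with a common $\alpha$, and suppose that $(A,B)$ is controllable on $[0,T]$ for each of them. A map $L\in C(\Sigma;\mathscr K)$ is a uniform limit of maps $M^\Gamma$ with $\Gamma\in C_c^\infty(0,T)$ if and only if $L_\sigma$ depends only on $(A-cI_N,B,C)$.*

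*Proof.* Every $M^\Gamma$ has this property, which proves necessity.

Conversely, controllability and analyticity give $R(t)=\mathbb R^N$ for all $t>0$. By Lemma 3.2(ii), equivalent plants have the same normalization. On each class, $S-L$ is therefore a single compact operator and $\psi$ is a single function. By Lemma 3.2(i), that operator is a norm limit of finite sums $\sum z_{k,a}\otimes\psi^a(s_k)$. These have the form $\Lambda\psi$, so Proposition 3.5 applies. ∎

**Remark 1.** Theorem 3.6 has no counterpart for a modal truncation of (1). There the feedback does not change the trace of the system matrix, so Liouville's formula fixes the determinant of the transition matrix.

## 4 ISS Assessment of the Closed-Loop System

From now on, $\Sigma$ is the set of *all* plants satisfying (H1)–(H3) with given constants. It is invariant under forward time shifts.

The set $\Sigma$ is also compact. Indeed, (H1) defines a compact set and (H3) is a closed condition. For (H2), take a weak-* limit of the gains $K$ and a locally uniform limit of the matrices $\Phi_{A+BK}$, and pass to the limit in their integral equation.

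Plants in $\Sigma$ need not be controllable, so equivalent plants can have different normalized dynamics. We must therefore construct one map $\Lambda$ for a whole class.

### 4.1 An Auxiliary Reconstruction Formula

We use the following theorem of Fattorini and Russell [20]. If a positive increasing sequence $(\lambda_j)$ is uniformly separated and $\sum1/\lambda_j<\infty$, then for each $T'>0$ there are $\beta_j\in L^2(0,T')$ such that
$$\int_0^{T'}\beta_j(t)e^{-\lambda_kt}dt=\delta_{jk},\qquad\|\beta_j\|=O(e^{\varepsilon\lambda_j})\ \text{ for every }\varepsilon>0.$$

**Lemma 4.1.** *For each $T_1>0$ there is $\eta\in C_c^\infty((0,T_1);L^2(0,1))$ such that every free solution $v=\sum v_je^{-\lambda_jt}e_j$ with $(v_j)\in\ell^2$ satisfies*
$$v(\cdot,T_1)=\int_0^{T_1}\eta(t)\,v(0,t)\,dt.$$

*Proof.* Take $T'=T_1/4$ and a smooth probability density $\rho$ with compact support in $(0,T')$. Put $m_j=\int\rho(t)e^{-\lambda_jt}dt\ge e^{-\lambda_jT'}$. The series
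$$\eta(t)=\sum_j\frac{e^{-\lambda_jT_1}}{p_jm_j}\,(\beta_j*\rho)(t)\,e_j$$
converges with all its derivatives. The formula follows from $\int(\beta_j*\rho)(t)e^{-\lambda_kt}dt=m_j\delta_{jk}$. ∎

### 4.2 Estimate for an Equivalence Class

**Lemma 4.2.** *Let $T$ be a positive integer multiple of $T_0$. Each class $\mathcal C$ admits a bounded linear map $\Lambda:C([0,T];\mathbb R^N)\to R(T)\times L^2(0,1)$, equal to zero if $B\equiv0$, such that*
$$\varrho_\sigma(T)\,\|S_\sigma-\Lambda\psi_\sigma\|\le\kappa_0(1+T)e^{-\omega_0T}\qquad\text{for all }\sigma\in\mathcal C.$$
*The constant $\kappa_0$ is independent of $T$ and $\mathcal C$.*

*Proof.* Let $\hat A_0,C_0$ be the coefficients of one fixed member of $\mathcal C$. If $B\equiv0$, take $\hat A_0=0$ and $C_0=0$ instead. Let $(X,u)$ be a normalized trajectory of any $\sigma\in\mathcal C$, with $U=0$ and $\|z(0)\|\le1$. The constants $\kappa$ below do not depend on $T$, $\mathcal C$, or $\sigma$.

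**Step 1: The model error.** Variation of constants shows that $\varrho(t)X(t)-\Phi_{A+BK}(t,0)X(0)\in R(t)$. Hence
$$\varrho(t)\operatorname{dist}(X(t),R(t))\le M_0e^{-\omega_0t}.\tag{15}$$
Put $\tilde D=(\hat A-\hat A_0)X$ and $\tilde d=(C-C_0)X$. By Lemma 3.2(ii), both coefficient differences vanish on $R(t)$. Therefore
$$\varrho(t)\big(|\tilde D(t)|+|\tilde d(t)|\big)\le6\alpha M_0e^{-\omega_0t}.\tag{16}$$

Split $u=\bar u+v$. Here $\bar u$ solves the heat equation with zero initial value and Robin source $C_0X$, while $v$ has initial value $u(\cdot,0)$ and Robin source $\tilde d$. Define
$$\xi(t)=X(t)-X(0)-\int_0^t\big(\hat A_0X+B\bar u(0,\cdot)\big).$$
Both $\bar u(\cdot,T)$ and $\xi$ are bounded linear functions of $X\in C([0,T];\mathbb R^N)$, and these functions are common to the class. Moreover, $\xi'=Bv(0,\cdot)+\tilde D$.

**Step 2: The last window in which the rod is visible.** Divide $[0,T]$ into windows of length $T_0$, and call a window *good* if $\max|B|\ge\delta$ on it. This notion is common to the class. Let $t_1$ be the left endpoint of the last good window, or $t_1=0$ if there is none.

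By (H3), $\int_r^T(c-\lambda_1+\omega_0)\le(\alpha+\omega_0)T_0$ for $r\in[t_1,T]$. Together with (16), this gives
$$\varrho(T)e^{-\lambda_1(T-r)}\big(|\tilde D(r)|+|\tilde d(r)|\big)\le\kappa e^{-\omega_0T},\qquad t_1\le r\le T.\tag{17}$$

Suppose first that a good window exists. Since $|B'|\le\alpha^2$, the last one contains an interval $[t',t'']$ of length $T_1=\min\{T_0,\delta/(2\alpha^2)\}$ on which $|B|\ge\delta/2$. Set
$$\hat v=\int_{t'}^{t''}\eta(t-t')\,\frac{B(t)^\top\xi'(t)}{|B(t)|^2}\,dt .$$
After an integration by parts, $\hat v$ is a bounded linear function of $\xi$.

On $[t',t'']$, split $v$ into the free solution starting from $v(\cdot,t')$ and the response to $\tilde d$. Lemma 4.1, (4), and (5) give
$$\|v(\cdot,t'')-\hat v\|\le\kappa\sup_{[t',t'']}\big(|\tilde D|+|\tilde d|\big).$$
By (17),
$$\varrho(T)e^{-\lambda_1(T-t'')}\|v(\cdot,t'')-\hat v\|\le\kappa e^{-\omega_0T}.\tag{18}$$
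If there is no good window, take $t''=0$ and $\hat v=0$. Then (18) follows directly from (H3).

**Step 3: Propagation to time $T$.** Let $\hat v_T$ be the free heat evolution of $\hat v$ from $t''$ to $T$. By (4),
$$\|v(\cdot,T)-\hat v_T\|\le e^{-\lambda_1(T-t'')}\|v(\cdot,t'')-\hat v\|+\kappa\int_{t''}^T\big(1+(T-r)^{-1/4}\big)e^{-\lambda_1(T-r)}|\tilde d(r)|\,dr .$$
Define $\Lambda X=(\Pi X(T),\ \bar u(\cdot,T)+\hat v_T)$, where $\Pi$ is the orthogonal projection onto $R(T)$. The estimate follows from (15), (17), and (18). If $B\equiv0$, then $\Pi$, $\bar u$, and $\hat v$ all vanish, so $\Lambda=0$. ∎

### 4.3 Estimate for the Closed-Loop System

**Theorem 4.3.** *Fix $N$, positive constants $l,\alpha,M_0,\omega_0,T_0,\delta$, and a rate $\omega\in(0,\omega_0)$. There exist a periodic trigonometric polynomial $\Gamma:\mathbb R\to\mathbb R^{1\times N}$ and constants $\mathcal N_1,\mathcal N_2$, depending only on these numbers, with the following property. For every plant satisfying (H1)–(H3), the solutions of (1)–(2) obey*
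$$\|z(t)\|\le\mathcal N_1e^{-\omega t}\|z(0)\|+\mathcal N_2\|\mathbf d\|_{(0,t)},\qquad t\ge0 .$$

*Proof.* Choose a multiple $T$ of $T_0$ with $\kappa_0(1+T)e^{-\omega_0T}<e^{-\omega T}$. Apply Lemma 4.2 and Proposition 3.5 with $L=0$ and $\varepsilon(\sigma)=e^{-\omega T}/\varrho_\sigma(T)$. This gives $\Gamma_0\in C_c^\infty(0,T)$ with
$$\max_{\sigma\in\Sigma}\|\varrho_\sigma(T)M_\sigma^{\Gamma_0}\|<e^{-\omega T}.\tag{19}$$

Replacing $\Gamma_0$ by $\Gamma$ amounts to adding the disturbance $d_1=(\Gamma-\Gamma_0)X$. By (6), inequality (19) persists for a $T$-periodic trigonometric polynomial $\Gamma$ that is uniformly close to $\Gamma_0$ on $[0,T]$.

Shift invariance of $\Sigma$, linearity, and (6) now give
$$\|z((k+1)T)\|\le e^{-\omega T}\|z(kT)\|+\kappa\|\mathbf d\|_{(kT,(k+1)T)}.$$
Iterating, and applying (6) on the last incomplete period, proves the estimate with $\mathcal N_1=\kappa e^{\omega T}$ and $\mathcal N_2=\kappa+\kappa^2/(1-e^{-\omega T})$. ∎

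For convergence without disturbances, even the constants need not be known.

**Corollary 4.4.** *There is a smooth, possibly unbounded, gain $\Gamma$ depending only on $N$ and $l$ with the following property. If a plant satisfies (H1)–(H3) with some constants, then every disturbance-free solution of (1)–(2) tends to zero.*

*Proof.* Let $\Sigma_k$ be the set defined by $\alpha=M_0=T_0=k$ and $\omega_0=\delta=1/k$. A plant as in the statement belongs to $\Sigma_k$ for all large $k$. This is clear for (H1) and (H2). For (H3), use the plant's own constants: if $|B|<\delta$ on $[t,t+k]$, then
$$\int_t^{t+k}(c-\lambda_1)\le-\omega_0(k-T_0)+\alpha T_0\le-1\qquad\text{for large }k.$$

By repeating the gain in (19), we obtain $T_k\ge k$ and $\Gamma_k\in C_c^\infty(0,T_k)$ whose transition operators have norm at most $1/2$ on $\Sigma_k$. Let $\kappa_k$ be the corresponding constant in (6), and choose $n_k\geq1$ with $2^{-n_k}\kappa_{k+1}\le1/k$.

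Concatenate $n_1$ copies of $\Gamma_1$, then $n_2$ copies of $\Gamma_2$, and so on. For a fixed plant and initial state, the state is $O(2^{-n_k})$ at the end of the $k$-th block. It is therefore $O(1/k)$ throughout the next block. ∎

### 4.4 Necessity of the Detectability Condition

**Proposition 4.5.** *Let a plant satisfy (H1). Suppose that a controller determines $U(t)$ from $t$ and $X|_{[0,t]}$, in any way, and returns $U=0$ as long as $X\equiv0$. Suppose also that all closed-loop solutions with $z(0)=0$ satisfy $\|z(t)\|\le\gamma(\|\mathbf d\|_{(0,t)})$, where $\gamma$ is of class $\mathcal K$. Then (H3) holds with some positive $T_0,\delta,\omega_0$.*

*Proof.* Choose $\varepsilon>0$ with $\gamma(2\varepsilon)<1$, and put $\delta=\varepsilon/|p_1|$. Suppose that $|B|<\delta$ on $[t_0,t_0+T_0]$, where $T_0\ge1$. For $t\geq t_0$, define
$$I(t)=\int_{t_0}^t\exp\Big(-\int_{t_0}^s(c-\lambda_1)\Big)ds,\qquad m(t)=\varepsilon\,\frac{I(t)}{I'(t)} .$$
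Then $m'=(c-\lambda_1)m+\varepsilon$ and $m(t_0)=0$. Let all signals vanish before $t_0$. Afterwards, $X=0$ and $u=me_1$ solve the closed loop with $f=\varepsilon e_1$, $D=-Bp_1m$, and $d_0=d_1=0$.

As long as $m\le1$ on the window, we have $\|\mathbf d\|\le2\varepsilon$, so $m$ cannot reach $1$. Thus $I'>\varepsilon I$ on the window. Since $I(t_0+1)\ge e^{-\alpha}$,
$$\exp\Big(-\int_{t_0}^{t_0+T_0}(c-\lambda_1)\Big)=I'(t_0+T_0)\ge\varepsilon e^{-\alpha}e^{\varepsilon(T_0-1)} .$$
For $T_0$ large, independently of $t_0$, this gives (H3) with $\omega_0=\varepsilon/2$. ∎

Consequently, if a plant satisfying the assumptions of [1] can be made ISS by any causal controller that measures only $X$, then it can be made ISS by a periodic law (2) that depends only on its constants.

## 5 Examples

**The plant simulated in [1].** Its ODE coefficients can be written as
$$B_0(t)=\begin{pmatrix}\cos t\\-\sin t\end{pmatrix},\qquad A=-I_2+J+3B_0B_0^\top,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
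Let $B=mB_0$, where the constant $m$ is unknown and $1\le|m|\le10$. The gain $K=-(3/m)B_0^\top$ gives $A+BK=-I_2+J$. For $\alpha$ large, (H2) therefore holds with $M_0=\omega_0=1$, and (H3) holds with $\delta=1$.

For each $\omega\in(0,1)$, Theorem 4.3 provides one periodic gain that works for all these $m$, of either sign, and for all $C$ and $c$ allowed by (H1).

When $D=0$, the quantity $(\sin t,\cos t)X(t)$ is a constant multiple of $e^{-t}$ under every control. Hence this ODE is not controllable, and the bound $\omega_0$ on the rate in Theorem 4.3 cannot be raised in general.

**Constant gains do not suffice.** Take $N=1$, $A=0$, $B=1$, $C=0$, and a constant $c>\lambda_1$. For constant $\Gamma$, each zero of $\Delta(\nu)=\nu\chi(\nu-c)-\Gamma$ gives a solution with $X=e^{\nu t}$.

The function $\Delta$ is entire of order $1/2$. If all its zeros had negative real parts, its Hadamard product would make $|\Delta|$ strictly increasing on $[0,\infty)$. But $\Delta(0)=\Delta(c-\lambda_1)$. Thus time variation of the gain is needed even for this known time-invariant plant.

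## 6 Conclusions

Under common analyticity, stabilizability, and detectability bounds, one periodic gain on the ODE state makes all systems (1) ISS. On compact controllable analytic families, gains of the same memoryless form approximately assign the transition operators in arbitrarily short time, up to the scaling by $\varrho$.

The probing gain is explicit, and by (11) the burst coefficients solve a linear approximation problem. We have not bounded the order or amplitude of the burst, or the constants $\mathcal N_1$ and $\mathcal N_2$, and we expect them to be very large. Quantitative estimates remain open, as does the case of nonanalytic coefficient classes.

## Appendix

### A.1 Proof of Lemma 3.1

(i) By (H1), the coefficients extend holomorphically, with uniform bounds, to a fixed complex neighborhood of $[0,T]$. By Vitali's theorem, the extensions depend continuously on $\sigma$.

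In the sector $|\arg\tau|\le\pi/4$,
$$|g_0(\tau)|\le\kappa|\tau|^{-1/2},\qquad\Big|\sum_jp_ju_je^{-\lambda_j\tau}\Big|\le\kappa|\tau|^{-1/4}\|u\|,\qquad|g_1(\tau)|\le\kappa .$$
The first two bounds follow from the series. For the third, invert the Laplace transform along the rays $\arg\nu=\pm7\pi/8$, on which $1/\chi$ is integrable.

Fix $0\le s<t\le T$, and put $h=t-s$ and $x(r)=X(s+hr)$ for $0\le r\le1$. By (5), both the free response and the impulse response satisfy
$$x'(r)=h\hat A(s+hr)x(r)+hB(s+hr)\Big[y_0(hr)-h\int_0^rg_0(h(r-r'))\,C(s+hr')\,x(r')\,dr'\Big].$$
For the free response, $y_0(\tau)=\sum p_ju_j(s)e^{-\lambda_j\tau}$. For the impulse response, $y_0=g_1$ and $x(0)=0$.

After integration in $r$, this is a Volterra equation in $C(\Sigma\times[0,1];\mathbb C^N)$. For complex $(s,t)$ near the given pair, the bounds above show that its forcing term and its operator are holomorphic, and that its kernel is uniformly bounded. The Neumann series converges uniformly, also with respect to initial states in the unit ball. Hence $\psi$ and $g$ are analytic.

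After the same rescaling, the integrals involving $C$ in (4) and (9) are holomorphic and $O(1/\lambda_j)$, locally uniformly. This gives the analyticity of $\varphi$, and shows that $S$ is a uniform limit of continuous finite-rank maps.

Finally, $\|\psi(t)-\psi(0)\|=O(t^{3/4})$. Continuity of $g$ on the diagonal follows from (ii).

(ii) By (3), $(1+l)G$ is the distribution function of $\sum_j\xi_j$, where the $\xi_j$ are independent exponential random variables with rates $\lambda_j$. In particular, $g_1\ge0$. Put
$$F_n(h)=\frac{\lambda_1\cdots\lambda_n}{n!}\ \mathbb E\Big(h-\sum_{j>n}\xi_j\Big)_+^n .$$
Integrating the joint density of $\xi_1,\dots,\xi_n$ over a simplex gives
$$e^{-\lambda_nh}F_n(h)\le(1+l)G(h)\le F_n(h).$$
Thus $G(h)=O(h^n)$. For fixed $h>0$, Markov's inequality gives $F_n(h)>0$ when $n$ is large, so $G(h)>0$.

Since $F_n(xh)\le x^nF_n(h)$ for $0\le x\le1$, we have $\int_0^hG\le e^{\lambda_nh}\,hG(h)/(n+1)$. As $n$ is arbitrary,
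$$\int_0^hG=o\big(hG(h)\big).\tag{20}$$

Gronwall's inequality applied to (8) gives $|g(t,s)|\le\kappa G(t-s)$. Using this bound in (8) again and integrating by parts, with $h=t-s$, we obtain
$$g(t,s)=\int_s^tB(r)g_1(r-s)\,dr+O\Big(\int_0^hG\Big)=B(t)G(h)+O\Big(\int_0^hG\Big).$$
Together with (20), this proves (10). ∎

### A.2 Proof of Lemma 3.2

(i) Clearly $\varphi(s)\in R(T)\times L^2(0,1)$. Suppose that $(Z_T,\zeta_T)$ is orthogonal to all $\varphi(s)$. Solve the adjoint system backward from these data:
$$-\dot Z=\hat A^\top Z-C^\top\zeta(0,t),\qquad-\zeta_t=\zeta_{xx},\qquad\zeta_x(0,t)=l\zeta(0,t)-B^\top Z,\qquad\zeta(1,t)=0 .$$
After time reversal it has the form (1), so it is well posed. Integration by parts gives
$$\frac{d}{dt}\big(Z^\top X+\langle\zeta,u\rangle\big)=-\zeta_x(1,t)U(t).$$
Hence $\zeta_x(1,\cdot)=0$ on $(0,T)$, and Holmgren's theorem gives $\zeta=0$. It follows that $\zeta_T=0$, $B^\top Z=0$, and $-\dot Z=\hat A^\top Z$. Thus $Z_T\perp R(T)$, which proves the first assertion.

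If $\psi(\cdot)z(0)\equiv0$, then $X(0)=0$ and $B(t)\sum_jp_ju_j(0)e^{-\lambda_jt}\equiv0$. When $B\not\equiv0$, the Dirichlet series vanishes identically. Since $p_j\ne0$, we get $z(0)=0$, which proves the second assertion.

(ii) By (10), $g$ determines $B$. If $B\equiv0$, then $R(t)=\{0\}$ and the assertions are immediate. Assume $B\not\equiv0$.

Fix $t$, and extend $g_1(\cdot-s)$ and $y(\cdot,s)$ by zero to the left of $s$. Titchmarsh's convolution theorem [21] states that the left endpoints of supports add under convolution. Since $0\in\operatorname{supp}g_1$, the translates $g_1(\cdot-s)$ with $0<s<t$ span a dense subspace of $L^2(0,t)$.

By (8),
$$g(t,s)=\int_0^t\Phi_{\hat A}(t,r)B(r)\,y(r,s)\,dr,\tag{21}$$
and $(I+\mathcal J)y(\cdot,s)=g_1(\cdot-s)$, where $\mathcal J$ is a Volterra operator with a bounded kernel independent of $s$. So the functions $y(\cdot,s)$ also span a dense subspace of $L^2(0,t)$. In particular, $R(t)=\operatorname{span}\{g(t,s):0<s<t\}$ is determined by $g$.

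Now let $\Delta_A$ and $\Delta_C$ be the differences between the coefficients $\hat A$ and $C$ of two equivalent plants. Subtracting their equations (8) gives
$$\Delta_A(t)g(t,s)=B(t)\int_s^tg_0(t-r')\,\Delta_C(r')\,g(r',s)\,dr'.$$
Insert (21) for the first plant and use the density just proved. For $0<r<t\le T$, we obtain
$$\Delta_A(t)\Phi_{\hat A}(t,r)B(r)=B(t)\int_r^tg_0(t-r')\,\Delta_C(r')\Phi_{\hat A}(r',r)B(r)\,dr'.\tag{22}$$

Fix $r$, and suppose that the analytic function $r'\mapsto\Delta_C(r')\Phi_{\hat A}(r',r)B(r)$ is not identically zero. This function and $B$ both vanish to finite integer order, possibly zero, at $r$. Since $g_0(\tau)\sim(\pi\tau)^{-1/2}$, the norm of the right side of (22) is asymptotic to a positive multiple of $(t-r)^{n+1/2}$ for some integer $n\geq0$. This is impossible, because the left side is analytic at $t=r$.

Hence $\Delta_C(t)$ vanishes on $R(t)$, and by (22) so does $\Delta_A(t)$. The two plants thus have the same $Cg$, and (9) shows that they have the same $\varphi$. ∎
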